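\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AoII}{\mathrm{AoII}}
\allowdisplaybreaks

\title{The Price of an Unknown Generator in AoII Sampling of CTMC Information Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We study push-based sampling of an irreducible $N$-state continuous-time Markov chain (CTMC) whose generator is unknown. Packets cross an exponential-delay channel and are discarded when the source changes state. The cost is the accumulated age of incorrect information (AoII) plus a price per transmission. Suppose that no holding rate of the source exceeds the service rate of the channel. For every $\rho$ above an absolute constant, we give a deterministic model-free policy whose expected cost, at every horizon, is at most $\rho$ times that of the best causal policy that knows the generator, plus a start-up term of $\rho(1+N\rho^{-\Omega(\rho^2)})$ units. A unit is the price plus the squared mean delay. The bound involves neither the mixing time nor the stationary distribution, and it extends to faster sources with an extra factor polynomial in the ratio of the two rates. We also prove a converse: for large $N$ and a fast enough channel, every model-free policy needs a start-up term of $N\rho^{-O(\rho^2)}$ units. In particular, the best competitive ratio, in the worst case over prices and service rates, is $\Theta(\sqrt{\log N/\log\log N})$. Finally, on fast channels, single-threshold and estimation-aware threshold policies can lose a factor $\Omega(\sqrt N)$ in steady state, even when tuned with full knowledge of the generator. Our absolute constants are large and are not optimized.
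\end{abstract}

\section{Introduction}\label{sec:int}
We consider a sensor that watches an irreducible continuous-time Markov chain (CTMC) $X(t)$ with $N$ states and reports it to a remote monitor. The channel delays are exponential with rate $\mu$, a packet is discarded if the source changes state before it arrives, and deliveries are acknowledged at once. The estimate $\hat X(t)$ at the monitor is the last value delivered. Its quality is measured by the \emph{age of incorrect information} (AoII) \cite{maatouk}, the time since $X$ and $\hat X$ last agreed. Each transmission has a price $\lambda$, which plays the role of the Lagrange multiplier of a sampling budget.

This is the system of Cosandal, Akar and Ulukus \cite{cau}. For a known generator, they identify the optimum as an \emph{estimation- and state-aware transmission} (ESAT) policy, which has one AoII threshold for each mismatched pair $(\hat X,X)$. Since these thresholds are expensive to find, they also propose the \emph{estimation-aware transmission} (EAT) policy, with one threshold per estimate, and the \emph{single-threshold} (ST) policy. They leave sources with unknown dynamics for future work.

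In this paper, we ask how much the knowledge of the generator is worth. A guarantee that applies only after the generator has been estimated says little about large or stiff sources, since there are $N(N-1)$ rates and parts of the state space may take arbitrarily long to reach. We therefore seek one inequality that holds at all horizons. Let $J_T$ be the expected cost of a policy up to time $T$, let $J_T^*$ be the optimum over causal policies that know the generator, and put $\Lambda=\lambda+\mu^{-2}$. For sources whose holding rates are at most $\mu$, and for each $\rho$ above an absolute constant, we construct a model-free policy with
\begin{align}
J_T\le\rho\left[J_T^*+\Lambda\left(1+N\rho^{-c_1\rho^2}\right)\right]\qquad\text{for all }T,\label{eq:main}
\end{align}
where $c_1>0$ is an absolute constant. We show that, in the worst case over $\lambda$ and $\mu$, the term $N\rho^{-c_1\rho^2}$ is best possible up to the value of $c_1$.

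The form of \eqref{eq:main} comes from a feature of AoII. A good estimate is a state that the source \emph{revisits regularly}, even if it spends almost no time there. The sensor must recognize such a state before the source moves elsewhere. During $K$ natural time units, a state worth holding is seen at about $K^2$ well-separated times, and an unsuitable state imitates this with probability $K^{-\Theta(K^2)}$. Both our policy and our converse are built on this balance.

Our contributions are the following.
\begin{itemize}
\item We propose the deterministic \emph{observe-and-commit} (OC) policy, which uses only $\Lambda$ and one integer parameter, and we prove \eqref{eq:main} for it (Theorem~\ref{thm:up}). If the holding rates are as large as $\kappa\mu$, the bound gains a factor $O((1+\kappa)^{3/2})$. Thus, for bounded $\kappa$, one policy is within a constant factor of the optimum for all irreducible sources, up to an additive $O(N\Lambda)$. No symmetry, reversibility or mixing condition is needed.
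\item We prove a matching converse for all model-free policies, including randomized ones, when $N$ and $\mu\sqrt\lambda$ are large in terms of $\rho$ (Theorem~\ref{thm:low}). For $\kappa\le1$, it follows that the optimal worst-case competitive ratio is $\Theta(\sqrt{\log N/\log\log N})$ (Corollary~\ref{cor:ratio}).
\item We show that ST and EAT have no comparable guarantee. If $\mu\sqrt\lambda\ge2N$, there is a source on which each of them loses a factor $\Omega(\sqrt N)$ in steady state, both to ESAT and to OC (Theorem~\ref{thm:eat}).
\end{itemize}
These are statements about orders of growth. The absolute constants in our proofs are very large, and we make no numerical claims.

Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:pre} develops the probabilistic tools, and Section~\ref{sec:sys} gives the model. Section~\ref{sec:oc} presents the OC policy and its guarantee, Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:conc} concludes.

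\section{Related Work}\label{sec:rw}
AoII was introduced in \cite{maatouk}. Push-based sampling of a general CTMC with a known generator is treated in \cite{cau}, which is the closest work to ours and the origin of our model. In the examples of \cite{cau}, EAT is close to ESAT, especially when the channel is fast. The discrete-time studies \cite{cua1,cua2} cite this similarity as a reason to use only estimation-based thresholds. Theorem~\ref{thm:eat} shows that it does not hold for all CTMCs.

For unknown sources, Kriouile and Assaad \cite{kriouile} obtain $O(\log T)$ AoII regret in a pull-based system with a symmetric discrete-time source that has one unknown parameter. Saurav, Shroff and Liang \cite{ssl} consider general finite chains under a prediction loss with query costs. They show that a greedy rule can have an unbounded ratio to the optimum, and they give a learning version of that rule. Competitive ratios are also known for the ordinary age of information with transmission costs \cite{sv,hsu}, where the content of a packet plays no role. We know of no earlier AoII guarantee of the form \eqref{eq:main} for general unknown chains, and of no earlier converse of this form.

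Our problem resembles a metrical task system on a uniform metric, where the optimal ratios against an offline adversary are $\Theta(N)$ for deterministic algorithms and $\Theta(\log N)$ for randomized ones \cite{bls}. Here, however, the estimate can move only to the current state of the source, and moves are delayed. Our benchmark, the best causal policy that knows the chain, is that of Markov paging \cite{kpr}. Coester and Tudose \cite{ct} approach the per-step cost of this benchmark for task systems with Markov requests. Bounds with a multiplicative part and a horizon-free additive part are familiar from combining experts under switching costs \cite{bb}. Two classical devices appear in our proofs: the perturbed minimization behind Ekeland's principle \cite{ekeland}, in Lemma~\ref{lem:anchor}, and the truncated second-moment method of detection theory \cite{ingster}, in Theorem~\ref{thm:low}.

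\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The chain $X$ is irreducible, has $N\ge2$ states, and has right-continuous paths. We write $\PP_x$ and $\E_x$ when $X(0)=x$, and $\F_t$ for the history of $X$ up to time $t$. The first visit to $j$ at or after $t$ is $H_j(t)=\inf\{s\ge t:X(s)=j\}$, and $H_j=H_j(0)$. An interval is \emph{$j$-free} if $X\ne j$ in its interior. Times are \emph{$g$-spaced} if any two of them differ by at least $g$. We write $x\wedge y=\min(x,y)$. The letter $C$ denotes an absolute constant that may change between occurrences.

\subsection{Gap Costs and Trials}
For an interval $I$, the \emph{gap cost} of state $j$ is
\begin{align}
\Gamma_j(I)=\frac12\sum_G|G|^2,
\end{align}
where $G$ runs over the components of $\{t\in I:X(t)\ne j\}$. It is monotone in $I$, and it is additive when $I$ is cut at a visit to $j$. If $G_1,G_2,\ldots$ are $j$-free subintervals of $I$ with disjoint interiors, then
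\begin{align}
\frac12\sum_k|G_k|^2\le\Gamma_j(I).\label{eq:pack}
\end{align}
Integrating the residual length of each gap also gives
\begin{align}
\Gamma_j[s,t]=\int_s^t\big((H_j(v)\wedge t)-v\big)\,dv.\label{eq:resid}
\end{align}

\begin{definition}
For a state $j$ and a scale $g>0$, put $w_0=H_j$ and $w_{k+1}=H_j(w_k+g)$. The interval $[w_k,w_{k+1}]$ is a \emph{trial} of $j$ at scale $g$. It is a \emph{success} if $w_{k+1}\le w_k+2g$ and a \emph{failure} otherwise. The \emph{balance} $Z_{j,g}(t)$ is the number of failures minus the number of successes among the trials that end by time $t$.
\end{definition}
By the strong Markov property, the trials of $j$ at scale $g$ are i.i.d., with success probability $p_j(g)=\PP_j(H_j(g)\le2g)$. Every visit to $j$ lies in some $[w_k,w_k+g)$.

\subsection{Anchors}
Define
\begin{align}
f(x)=\min_h\E_x\Gamma_h[0,3],\qquad a(h)=\E_h\Gamma_h[0,2]\in(0,2].
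\end{align}
Thus $f(x)$ is the short-run cost of the best fixed estimate when the source starts at $x$, and $a(h)$ is the short-run cost of the estimate $h$ when the source starts at $h$. The next lemma finds, close to any state with small $f$, a state that is a nearly best estimate for itself.

\begin{lemma}\label{lem:anchor}
If $f(x)\le1/4$, there is a state $h$, called the \emph{anchor} of $x$, such that
\begin{align}
a(h)\le8f(x),\qquad \PP_x(H_h>1)\le\sqrt{8f(x)},\qquad a(h)\le8f(h).
\end{align}
\end{lemma}
\begin{Proof}
Let $d(x,y)=\E_x[H_y\wedge1]$. By the strong Markov property, $d$ satisfies the triangle inequality. Suppose that $f(y)\le1/4$, and let $y'$ attain the minimum in $f(y)$. Since $\Gamma_{y'}[0,3]\ge(H_{y'}\wedge1)^2/2$, we have $d(y,y')\le\sqrt{2f(y)}$ and $\PP_y(H_{y'}>1)\le1/2$. Restarting at $H_{y'}$ gives $f(y)\ge\PP_y(H_{y'}\le1)a(y')\ge a(y')/2$. Hence
\begin{align}
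d(y,y')+\sqrt{a(y')}\le\sqrt{8f(y)}.\label{eq:step}
\end{align}
Let $h$ minimize $d(x,h)+\sqrt{a(h)}$. By \eqref{eq:step} with $y=x$, the minimum is at most $\sqrt{8f(x)}$, which gives the first two claims. If $f(h)>1/4$, the third follows from $a(h)\le2$. Otherwise, minimality and \eqref{eq:step} with $y=h$ give
\[
d(x,h)+\sqrt{a(h)}\le d(x,h')+\sqrt{a(h')}\le d(x,h)+\sqrt{8f(h)},
\]
which is the third claim.
\end{Proof}

\begin{lemma}\label{lem:reg}
Let $h$ be any state.
\begin{itemize}
\item[(a)] For integers $n\ge1$ and $0<z<1/2$, we have $\PP_h(\Gamma_h[0,n]>z)\le n\,a(h)/z$.
\item[(b)] If $100a(h)\le g<1/2$, then $Y=(H_h(g)-g)\wedge\frac12$ satisfies $\E_hY^2\le g^2/16$, and $p_h(g)\ge3/4$.
\end{itemize}
\end{lemma}
\begin{Proof}
(a) Put $v_0=0$, $v_{k+1}=H_h(v_k+1)$ and $V_k=\Gamma_h[v_k,v_k+2]$, so that $\E V_k=a(h)$. If $V_k<1/2$, then $v_{k+1}\le v_k+2$. Hence $\sum_{k<n}V_k\le z$ implies $\Gamma_h[0,n]\le\Gamma_h[0,v_n]\le\sum_{k<n}V_k\le z$. Now apply Markov's inequality.

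(b) Let $w_k$ be the trial times of $h$ at scale $g$. Put $Y_k=(w_{k+1}-w_k-g)\wedge\frac12$, and let $\nu$ be the number of indices with $w_k\le1$. For $k<\nu$, the intervals $(w_k+g,w_k+g+Y_k)$ are disjoint, $h$-free and contained in $[0,2]$. Also, $\sum_{k<\nu}(g+Y_k)\ge1/2$, because either some $Y_k$ equals $1/2$ or the sum equals $w_\nu>1$. Wald's identity gives
\[
a(h)\ge\tfrac12\,\E\nu\,\E Y^2,\qquad \E\nu\,(g+\E Y)\ge\tfrac12 .
\]
So $\E Y^2\le4a(h)(g+\E Y)$. The number $y=\sqrt{\E Y^2}/g$ therefore satisfies $y^2\le(1+y)/25$, which forces $y\le1/4$. A failure implies $Y>g$, so it has probability at most $1/16$.
\end{Proof}

\section{System Model}\label{sec:sys}
The source has generator $\bm Q$ and holding rates $\sigma_i=-q_{ii}$. The sensor observes it continuously and may start or abort a transmission at any time. A packet carries the current state, and it is discarded when the source jumps. At most one packet is in service. We represent the exponential delays by a Poisson process of rate $\mu$ that is independent of the source: at each of its points, the packet in service, if any, is delivered and becomes the estimate. The sensor learns of deliveries immediately. Initially $\hat X(0)=X(0)$, and
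\begin{align}
\AoII(t)=t-\sup\{s\le t:X(s)=\hat X(s)\}.
\end{align}
If $\hat X=j$ throughout $[s,t]$, the area under $\AoII$ on this interval is at least $\Gamma_j[s,t]$, with equality when $X(s)=j$.

Let $L(T)$ be the number of transmissions started in $[0,T]$. For a price $\lambda>0$, the cost of a causal, possibly randomized, policy $\phi$ and the optimum cost are
\begin{align}
J_T^\phi=\E\left[\int_0^T\AoII(t)\,dt+\lambda L(T)\right],\qquad J_T^*=\inf_\phi J_T^\phi .
\end{align}
The infimum is taken for the given $\bm Q$, initial state and horizon, so it covers all ESAT policies. A policy is \emph{model-free} if it does not depend on $\bm Q$. We put
\begin{align}
\Lambda=\lambda+\mu^{-2},\qquad\kappa=\max_i\sigma_i/\mu .
\end{align}
The mean AoII and the sampling rate of a policy are
\[
\mathrm{MAoII}=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\AoII(t)\,dt,\qquad R=\limsup_{T\to\infty}\frac{\E L(T)}T .
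\]
For lower bounds, we use the \emph{local cost}
\begin{align}
\Xi(s,t]=\int_s^t\AoII(v)\,dv+\lambda\cdot\#\{\text{deliveries in }(s,t]\}.
\end{align}
Each delivery needs a transmission, so $\E\,\Xi(0,T]\le J_T^\phi$.

\section{Model-Free Transmission Policy}\label{sec:oc}
In this section and in the appendix, we measure time in units of $\sqrt\Lambda$ and cost in units of $\Lambda$. Then $\lambda+\mu^{-2}=1$, so $\lambda\le1$ and $\mu\ge1$. We first define the policy, which runs in rounds. We then show that a round costs $O(K)$ for bounded $\kappa$, while every policy pays a constant per round on average, apart from a few exceptional rounds.

\subsection{Observe-and-Commit (OC) Policy}
Fix an integer $K\ge32$. The \emph{scales} are the numbers $g=2^{-i}/K$ for $i=0,1,\ldots$, and we put $m_g=K/g$. A state $j$ \emph{passes} at scale $g$ in the window $[t,t+K]$ if
\begin{itemize}
\item[(P1)] at least $m_g/4$ successful trials of $j$ at scale $g$ lie inside the window, and
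\item[(P2)] $Z_{j,g}(t+K)\le Km_g$.
\end{itemize}
The first test asks that $j$ is being revisited regularly now. The second asks that its whole record is not too poor. The \emph{depth} of $j$ is the number, possibly infinite, of consecutive scales at which it passes, starting from $1/K$. Algorithm~\ref{alg:oc} defines the policy. We treat it as a measurable causal rule and do not analyze its running time.

\begin{algorithm}[h]
\caption{One round of OC$(K)$, starting at time $t$; the first round starts at $0$}\label{alg:oc}
\begin{algorithmic}
\State \textbf{Step 1 (observe):} During the window $[t,t+K]$, start a transmission whenever the channel is idle and $\AoII\ge1$.
\State \textbf{Step 2 (select):} Among the states visited in the window, choose a \emph{target} $j$ of largest depth. Break ties by the earliest visit.
\State \textbf{Step 3 (commit):} Start a transmission whenever the channel is idle and either $\AoII\ge1$ or $X=j\ne\hat X$. As soon as $X=\hat X=j$, the target is \emph{installed}; stay silent for the rest of the round.
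\State \textbf{Step 4 (restart):} Whether or not $j$ was installed, end the round at the first time $t'$ with $\Gamma_j[t+K,t']=K$, and start the next round.
\end{algorithmic}
\end{algorithm}

The policy never aborts a packet. The rounds and the targets depend only on the path of the source. Each commit phase is almost surely finite and lasts at least $\sqrt{2K}$. Let $n_T$ be the number of rounds that start in $[0,T]$.

\subsection{Performance Guarantee}
\begin{lemma}\label{lem:cost}
The cost of OC$(K)$ satisfies $J_T\le C(1+\kappa)^{3/2}K\,\E n_T$.
\end{lemma}
\begin{Proof}
Call a time \emph{silent} if the target of its round has been installed, and \emph{active} otherwise. Let $U$ be the total active time in the first $n_T$ rounds.

Consider a commit phase with target $j$. Let $\nu$ be the number of sojourns in $j$ up to installation, including one in progress when the phase begins. Each leads to installation with conditional probability at least $\mu/(\mu+\sigma_j)\ge1/(1+\kappa)$, so $\E\nu\le1+\kappa$. The active time spent in $j$ has mean at most $1/\mu\le1$, because a packet carrying $j$ is then in service. The other active time of the phase consists of at most $\nu+1$ intervals that are $j$-free and whose squared lengths sum to at most $2K$. Its length is thus at most $\sqrt{2K(\nu+1)}$. These bounds hold given the history at the start of the round, so
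\begin{align}
\E U\le\left(K+1+\sqrt{2K(2+\kappa)}\right)\E n_T.\label{eq:U}
\end{align}

A silent period starts in sync, accumulates an area of at most $K$, and ends with $\AoII\le\sqrt{2K}$. Let $S$ be the sum of the AoII values just before the deliveries in $[0,T]$. The out-of-sync intervals ended by these deliveries are disjoint, and each consists of active time and possibly the last gap of one silent period. Hence $S\le U+\sqrt{2K}\,n_T$. At active times with $\AoII\ge1$, deliveries occur at rate $\mu\ge1$, so the expected area accumulated at such times in $[0,T]$ is at most $\E S$. Therefore
\[
\E\int_0^T\AoII(t)\,dt\le K\,\E n_T+\E U+\E S .
\]
A delivery with $\AoII<1$ installs a target, so there are at most $S+n_T$ deliveries in $[0,T]$. Each transmission is delivered with conditional probability at least $1/(1+\kappa)$, and at most one is in service at time $T$. Thus $\E L(T)\le(1+\kappa)(\E S+\E n_T+1)$. Combining these bounds with \eqref{eq:U}, $\lambda\le1$ and $n_T\ge1$ proves the lemma.
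\end{Proof}

A \emph{checkpoint sequence} is a sequence of stopping times $s_1,s_2,\ldots$ of the source, possibly infinite, with $s_{k+1}\ge s_k+1$. Its \emph{weight} is
\begin{align}
W_T=\E\sum_{k:\,s_k\le T-3}f(X(s_k)).
\end{align}

\begin{lemma}\label{lem:floor}
Every checkpoint sequence satisfies $W_T\le3e^5J_T^*$.
\end{lemma}
\begin{Proof}
Fix a policy and a finite checkpoint $s$. Condition on the history of the whole system at $s$, and let $h=\hat X(s)$. If there is no delivery in $(s,s+3]$, then $\Xi(s,s+3]\ge\Gamma_h[s,s+3]$.

If $\lambda\ge1/2$, then $\Xi(s,s+3]\ge\Gamma_h[s,s+3]/9$ on every path, since the gap cost is at most $9/2$. If $\lambda<1/2$, then $\mu<\sqrt2$, and the channel has no point in $(s,s+3]$ with probability at least $e^{-5}$, independently of the source. In both cases, the conditional mean of $\Xi(s,s+3]$ is at least $e^{-5}f(X(s))$. Now sum over the checkpoints, noting that each time lies in at most three of the intervals $(s_k,s_k+3]$.
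\end{Proof}

The main step links these two lemmas. It concerns the source alone, and it is proved in Appendix~\ref{app:rounds}.

\begin{proposition}\label{prop:rounds}
There is an absolute constant $K_0$ with the following property. For every $K\ge K_0$ and every irreducible source, there is a checkpoint sequence such that, for all $T$,
\begin{align}
\E n_T\le C\left(W_T+1+NK^{-K^2/400}\right).
\end{align}
\end{proposition}

We can now state our main result, in the original units.

\begin{theorem}\label{thm:up}
There are absolute constants $C_0$ and $K_0$ such that the following holds for every integer $K\ge K_0$. For all $\lambda,\mu>0$, every irreducible generator on $N\ge2$ states, every initial state and every horizon $T$, the model-free policy OC$(K)$ satisfies
\begin{align}
J_T\le C_0(1+\kappa)^{3/2}K\left[J_T^*+\Lambda\left(1+NK^{-K^2/400}\right)\right].
\end{align}
\end{theorem}
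\begin{Proof}
Apply Lemma~\ref{lem:cost}, Proposition~\ref{prop:rounds} and Lemma~\ref{lem:floor} in this order, and restore the units.
\end{Proof}

For $\kappa\le1$ and large enough $\rho$, the choice $K=\lfloor\rho/(3C_0)\rfloor$ gives \eqref{eq:main}. The theorem also applies to the budget-constrained problem of \cite{cau}.

\begin{corollary}\label{cor:budget}
Suppose that some causal policy achieves $\mathrm{MAoII}\le D$ and $R\le b$, where $D,b>0$. Then OC$(K_0)$ with $\lambda=D/b$ achieves $\mathrm{MAoII}\le C'D$ and $R\le C'b$, where $C'=2C_0K_0(1+\kappa)^{3/2}$.
\end{corollary}
\begin{Proof}
For this price, $\limsup_TJ_T^*/T\le2D$. Divide the bound of Theorem~\ref{thm:up} by $T$ and let $T\to\infty$.
\end{Proof}
Thus, for bounded $\kappa$ and up to constant factors in both AoII and rate, the single number $D/b$ can replace the $N(N-1)$ thresholds of ESAT.

\begin{remark}
Lemma~\ref{lem:floor} uses only that the estimate changes at deliveries. Theorem~\ref{thm:up} therefore remains true if the benchmark may keep obsolete packets in service, or may put arbitrary states in its packets.
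\end{remark}

\section{Limits of Model-Free and Threshold Policies}\label{sec:low}
Both lower bounds use one family of sources. In the lemma and the proofs of this section, we measure time in units of $\sqrt\lambda$ and cost in units of $\lambda$, so that $\lambda=1$. The theorems are stated in the original units.

\subsection{Hub Sources}
\begin{definition}
Let $M\ge6$ and $1\le r\le M-1$ be integers. A \emph{hub source} has $n\ge2$ cyclically ordered clusters of states, each of size in $[M,2M)$ and each with one distinguished state, its \emph{hub}. Every state of the current cluster has a Poisson clock, of rate $r$ for the hub and rate $1$ for the others. A ring sends the source to that state, and has no effect if the source is already there. An \emph{exit} clock of rate $1/r$ sends the source to a uniformly chosen state of the next cluster. All clocks are independent.
\end{definition}
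A hub source is an irreducible CTMC with holding rates at most $3M$. The \emph{hub policy} transmits exactly when $X$ is a hub and $X\ne\hat X$. It is the ESAT policy with threshold $0$ when $X$ is a hub and threshold $\infty$ otherwise.

\begin{lemma}\label{lem:hub}
Consider a hub source with $\mu\ge4M$, so that $\kappa\le1$.
\begin{itemize}
\item[(a)] The hub policy has $J_T\le2+6T/r$.
\item[(b)] Fix any policy. Condition on the history up to time $t$ and on no exit in $(t,t+1]$. If $\hat X(t)$ is not the hub of the current cluster, then $\Xi(t,t+1]\ge1/8$ with probability at least $1/3$. If the hub clock is slowed to rate $1$, this holds for every value of $\hat X(t)$.
\end{itemize}
\end{lemma}
\begin{Proof}
(a) There is at most one delivery per stay in a cluster, and each transmission is delivered with conditional probability at least $1/2$. So $\E L(T)\le2(1+T/r)$.

Add rings with no effect, so that the non-hub clocks have total rate $2M$ in every cluster. The rings, exits and channel points then form a Poisson process of rate $\omega=\mu+r+2M+1/r\le2\mu$ with i.i.d.\ types. Extend this process to negative times. If a hub ring at a positive time is directly followed by a channel point, the system is in sync at that point. Going backward from $t$, split the points into consecutive pairs. Each pair takes mean time $2/\omega$, and has the stated form with probability $r\mu/\omega^2\ge r/(2\omega)$. The time back to the start of the first such pair is at least $\AoII(t)$. Hence $\E\,\AoII(t)\le4/r$, and (a) follows.

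(b) Let $y=\hat X(t)$. With probability at least $e^{-1}(1-e^{-(M-1)/2})\ge1/3$, there is no ring for $y$ in $(t,t+1]$, and there is a ring for another state in $(t,t+\frac12]$. Then $X\ne y$ on $[t+\frac12,t+1]$. So either a delivery occurs or the area under $\AoII$ is at least $1/8$.
\end{Proof}

\subsection{Model-Free Policies}
\begin{theorem}\label{thm:low}
There is an absolute constant $C_1$ with the following property. Let $\rho\ge2$ and $B=\rho^{C_1\rho^2}$, and suppose that $N\ge B$ and $\mu\sqrt\lambda\ge B$. Then there is a horizon $T$ such that, for every model-free policy, some irreducible $N$-state source with $\kappa\le1$ gives
\begin{align}
J_T\ge\rho\left[J_T^*+\Lambda N\rho^{-C_1\rho^2}\right].
\end{align}
The policy may be randomized, and it may know $N$, $\lambda$, $\mu$, $\rho$ and $T$.
\end{theorem}
\begin{Proof}
Let $r=\lceil2520\rho\rceil$ and $M=r^{2r^2+2}$. Choose $C_1$ so that $B\ge4M$ for all $\rho\ge2$. Split the states into $n=\lfloor N/M\rfloor$ clusters with sizes in $[M,2M)$, and start at a fixed state of the first cluster. Choose the hubs independently and uniformly, and put $T=2nr$. By Lemma~\ref{lem:hub}(a), $J_T^*\le13n$ for every choice of hubs.

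We first show that a hub cannot be detected in time $r$. Consider the clocks of a cluster of size $M'$ over an interval of length $r$. Let $\PP_0$ be their law when all rates are $1$, and let $\PP_1$ be their law with a uniformly chosen hub. If $k_y$ is the number of rings for state $y$, then
\[
\frac{d\PP_1}{d\PP_0}=\frac1{M'}\sum_yr^{k_y}e^{-(r-1)r}\ \ge\ \frac1{M'}\sum_y\ell_y,\qquad \ell_y=r^{k_y}e^{-(r-1)r}\,\bm 1\{k_y\le2r^2\}.
\]
Under $\PP_0$, the $\ell_y$ are i.i.d.\ and bounded by $r^{2r^2}$. Their mean is the probability that a Poisson variable of mean $r^2$ is at most $2r^2$, which lies in $[1-r^{-2},1]$. Their variance is therefore at most $r^{2r^2}$, and
\begin{align}
\|\PP_1-\PP_0\|_{\mathrm{TV}}=\E_0\left(1-\frac{d\PP_1}{d\PP_0}\right)^+\le\E_0\Big|1-\frac1{M'}\sum_y\ell_y\Big|\le\frac1{r^2}+\sqrt{\frac{r^{2r^2}}M}\le\frac1{12}.\label{eq:tv}
\end{align}

Let $t_i$ be the first entrance time to cluster $i$. Condition on the history up to $t_i$ and on the event, of probability $1/e$, that there is no exit in $(t_i,t_i+r]$. The hub of cluster $i$ is still uniform. Let $V\in[0,1]$ be the fraction of the $r$ unit intervals of $(t_i,t_i+r]$ that have local cost at least $1/8$. Since the policy is model-free, $V$ is a fixed function of the clocks of the cluster and of independent randomness from the channel and the policy. Lemma~\ref{lem:hub}(b) gives $\E_0V\ge1/3$, so \eqref{eq:tv} gives $\E_1V\ge1/4$. The conditional mean of $\Xi(t_i,t_i+r]$ is thus at least $r/32$.

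Since $\E t_i\le(n-1)r$, Markov's inequality gives $\PP(t_i+r\le T)\ge1/2$. The intervals counted for different clusters are disjoint. The average of $J_T$ over the hubs is therefore at least $nr/(64e)\ge14\rho n$. For some choice of hubs,
\[
J_T\ge14\rho n\ge\rho\,(J_T^*+n).
\]
Finally, $n\ge N/(2M)\ge\Lambda N/B$, because $\Lambda\le2$.
\end{Proof}

Let $\rho_N$ be the infimum of the numbers $\rho$ with the following property: for all $\lambda,\mu>0$, some model-free policy satisfies $J_T\le\rho(J_T^*+\Lambda)$ for all horizons, all initial states and all irreducible $N$-state sources with $\kappa\le1$. This is the optimal competitive ratio.

\begin{corollary}\label{cor:ratio}
As $N\to\infty$, we have $\rho_N=\Theta\big(\sqrt{\log N/\log\log N}\big)$.
\end{corollary}
\begin{Proof}
For the upper bound, use Theorem~\ref{thm:up} with the least $K\ge K_0$ such that $K^{K^2/400}\ge N$. For the lower bound, Theorem~\ref{thm:low} excludes every $\rho\ge2$ with $\rho^{C_1\rho^2}<N$.
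\end{Proof}

\subsection{EAT and ST Policies}
An EAT policy \cite{cau} has thresholds $\tau_j\in[0,\infty]$. It keeps a packet in service exactly when $X\ne\hat X$ and $\AoII\ge\tau_{\hat X}$. An ST policy is the special case of equal thresholds.

\begin{theorem}\label{thm:eat}
Let $N\ge12$ and $\mu\sqrt\lambda\ge2N$. There is an irreducible $N$-state source with $\kappa\le1$ on which some ESAT policy has $\limsup_TJ_T/T\le21\sqrt{\lambda/N}$, while every EAT policy has $\liminf_TJ_T/T\ge\sqrt\lambda/288$.
\end{theorem}
\begin{Proof}
Take a hub source with two clusters, of sizes $M=\lfloor N/2\rfloor$ and $N-M$, and with $r=\lfloor\sqrt M\rfloor$. The first claim follows from Lemma~\ref{lem:hub}(a), since $6/r\le21/\sqrt N$.

Fix an EAT policy. At each ring or exit, the position of the source within its cluster is drawn afresh. Consider one such draw. Condition on the earlier draws and on the times of all rings, exits and channel points. Whether a delivery occurs by time $T$ and before the next draw depends on the drawn position only through whether it differs from $\hat X$. Given that it differs, it is the hub with probability at most $\theta=r/(M-1)$. So the expected number of hub deliveries in $[0,T]$ is at most $\theta\,\E L(T)$.

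Call a time \emph{good} if the estimate is the hub of the current cluster, and \emph{bad} otherwise. Let $G$ be the expected good time in $[0,T]$. Each exit at a good time ends a good period. A good period can begin only at time $0$, at an exit from a bad period, or at a hub delivery. Hence
\[
G/r\le1+(T-G)/r+\theta\,\E L(T).
\]
If $G\ge3T/4$, this gives $J_T\ge\E L(T)\ge T/4-M$. Suppose instead that $G<3T/4$. A unit interval has no exit with probability $e^{-1/r}\ge1/3$, so Lemma~\ref{lem:hub}(b) gives $\E\,\Xi(t,t+1]\ge\PP(t\text{ is bad})/72$. Integrating over $t\in[0,T-1]$ yields $J_T\ge(T/4-1)/72$. The two cases prove the second claim.
\end{Proof}
By Theorem~\ref{thm:up}, OC$(K_0)$ has long-run cost $O(\sqrt{\lambda/N})$ on this source. It thus beats the best EAT and ST policies by a factor $\Omega(\sqrt N)$ without knowing the generator.

\section{Conclusions}\label{sec:conc}
We have determined, up to constants in the ratio and in the exponent, the worst-case cost of not knowing the generator in AoII sampling of a CTMC whose holding rates do not exceed the service rate. A large ratio $\rho$ to the informed optimum goes with a start-up term of order $N\rho^{-\Theta(\rho^2)}$, and the dependence on $N$ disappears at $\rho=\Theta(\sqrt{\log N/\log\log N})$. The OC policy attains this trade-off by testing which states are revisited regularly. ST and EAT policies do not choose which state to send, and on fast channels they can lose a polynomial factor. We have not shown that the dependence on $\kappa$ in Theorem~\ref{thm:up} is necessary, and our guarantee does not cover ratios close to $1$. These two questions, and a version of OC with practical constants, are not settled here.

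\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:rounds}}\label{app:rounds}
Put
\[
A=10^7,\qquad\delta=100/A,\qquad\alpha=1/(128A),\qquad\varepsilon=K^{-1/2}.
\]
Throughout, $K\ge K_0$, where $K_0$ is a large enough absolute integer. When we discuss one round, we measure time from its start, so its window is $[0,K]$. The checkpoints and the events below depend on $\bm Q$, but they are used only in the analysis.

\subsection{Checkpoints}
In each round, examine the times $1,2,\ldots,\lfloor K/8\rfloor-1$ in order. Stop at the first time $s$, if there is one, with
\[
f(X(s))\le\frac1{8AK}.
\]
The examined times other than $s$ are checkpoints. If $s$ exists, call the round \emph{anchored}, let $h$ be the anchor of $X(s)$ from Lemma~\ref{lem:anchor}, and let $u=H_h(s)$. In that case, the times $v_0=u$ and $v_{k+1}=H_h(v_k+1)$ are also checkpoints, as long as they precede the end of the round. Over all rounds, this defines a checkpoint sequence.

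A round is \emph{charged} if the sum of $f(X(\cdot))$ over its checkpoints is at least $\alpha$. A round that is not anchored is charged, because it has at least $K/16$ checkpoints with $f>1/(8AK)$.

In an anchored round, write $a=a(h)$. Lemma~\ref{lem:anchor} gives $0<a\le1/(AK)$ and $f(h)\ge a/8$. Let $g$ be the scale with $Aa\le g<2Aa$, and put
\[
m=m_g\ge K^2,\qquad n=\left\lfloor\frac1{800a}\right\rfloor\ge2K.
\]
All of these are $\F_s$-measurable. Define the events
\begin{align}
E_0=\{u\le s+1\},\quad E_1=\{\Gamma_h[u,u+K]\le100Ka\},\quad E_2=\{\Gamma_h[u,u+n]\le1/8\}.
\end{align}
By Lemmas~\ref{lem:anchor} and~\ref{lem:reg}(a), each fails with probability at most $0.01$ given $\F_s$. On $E_0$ we have $1\le u\le K/8$. On $E_1$ we have
\begin{align}
\Gamma_h[u,u+K]\le\delta Kg=\delta mg^2.\label{eq:E1}
\end{align}
By \eqref{eq:pack}, the interval $[u,u+K]$ then contains at most $2\delta m$ intervals of length $g$ that are $h$-free and have disjoint interiors.

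We classify the states relative to $h$ and $g$. A state $j$ is
\begin{itemize}
\item \emph{near} if $\PP_h(H_j\le2g)\ge\varepsilon$;
\item a \emph{trap} if it is not near and $p_j(g)>1/4$;
\item a \emph{decoy} if it is not near and $p_j(g)\le1/4$.
\end{itemize}
A state is \emph{frequent} if it has at least $m/10$ visit times in $[u,K]$ that are $g$-spaced. A round is \emph{misled} if it is anchored and at least one of the following occurs:
\begin{itemize}
\item[(M1)] at some scale $g'\ge g$, the anchor satisfies (P1) but not (P2);
\item[(M2)] $E_1$ holds, and some frequent decoy satisfies (P2) at scale $g$.
\end{itemize}

\subsection{Misled Rounds Are Few}
\begin{lemma}\label{lem:misled}
The expected number of misled rounds, over all time, is at most $NK^{-K^2/400}$.
\end{lemma}
\begin{Proof}
For a fixed state and scale, let $S_k$ be the balance after $k$ trials. It is a random walk with steps $\pm1$. We use the inequality $\frac34e^{-1/2}+\frac14e^{1/2}<0.87$.

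\emph{Rounds of type (M1).} By Lemma~\ref{lem:reg}(b), only pairs $(j,g')$ with $p_j(g')\ge3/4$ can cause (M1). Fix such a pair. Whenever it satisfies (P1), at least one of its trials lies in the current window. Different such rounds therefore test $S_k$ at different indices $k$. The expected number of rounds in which this pair causes (M1) is at most
\begin{align}
\sum_{k\ge0}\PP(S_k>Km_{g'})\le\sum_{k\ge0}0.87^k\,e^{-Km_{g'}/2}\le8e^{-Km_{g'}/2}.\label{eq:M1}
\end{align}

\emph{Rounds of type (M2).} Fix a pair $(j,g)$ with $p_j(g)\le1/4$, and let $m=m_g$. Call a round \emph{exposed} if it is anchored with scale $g$, the state $j$ is a decoy, and the time $z=H_j(u)$ satisfies $z\le K$ and $Z_{j,g}(z)\le2Km$. Exposure is determined by $\F_z$. At most $m+1$ trials end in $(z,K]$, so the pair can cause (M2) only in an exposed round.

In an exposed round, $z$ lies in some $[w_k,w_k+g)$, and then $Z_{j,g}(z)=S_k$. Windows are more than $g$ apart, so different rounds give different $k$. Since $0.87^8<1/e$, the expected number of exposed rounds is at most
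\begin{align}
\sum_{k\ge0}\PP(S_k\le2Km)\le\sum_{k\ge0}\min\{1,\,e^{Km}\,0.87^k\}\le9Km.\label{eq:exposed}
\end{align}

Now condition on $\F_z$ in an exposed round. Put $y_0=H_h(z)$ and $y_{k+1}=H_h(y_k+g)$. Call $k$ a \emph{hit} if $j$ is visited in $[y_k,y_k+2g]$. Since $j$ is not near, this has probability less than $\varepsilon$ given $\F_{y_k}$. Moreover, whether $k$ is a hit is known by time $y_{k+2}$.

Suppose that $E_1$ holds and that $j$ is frequent. Take at least $m/10$ visits to $j$ in $[z,K]$ that are $g$-spaced. At most one of them precedes $z+g$. Among the other visits $t$, at most $2\delta m$ have $[t-g,t]$ free of $h$, by \eqref{eq:E1}. For each remaining $t$, the interval $[t-g,t]$ contains a visit to $h$. That visit lies in some $[y_k,y_k+g)$ with $k\le m$, so $t\in[y_k,y_k+2g]$ and $k$ is a hit. One hit accounts for at most three of the visits. The number of hits in $\{0,\ldots,m\}$ is therefore at least
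\[
\frac{m/10-1-2\delta m}3\ge\frac m{32},
\]
and at least $m/64$ of them have the same parity. A union bound over sets of indices of one parity shows that this has conditional probability at most
\begin{align}
2^{m+1}\varepsilon^{m/64}=2^{m+1}K^{-m/128}\le K^{-m/200}.\label{eq:luck}
\end{align}

By \eqref{eq:M1}--\eqref{eq:luck}, the expected number of misled rounds is at most
\[
N\sum_{m\in\{K^2,\,2K^2,\,4K^2,\ldots\}}\left(8e^{-Km/2}+9Km\,K^{-m/200}\right)\le NK^{-K^2/400},
\]
as claimed.
\end{Proof}

\subsection{Most Rounds Are Charged or Misled}
\begin{lemma}\label{lem:charged}
Given the history at its start, a round is charged or misled with probability at least $0.95$.
\end{lemma}
\begin{Proof}
It suffices to consider an anchored round and to condition on $\F_s$.

\emph{Step 1: traps are not frequent.} Let $j$ be a trap. By the strong Markov property at $H_h$,
\[
\PP_j\big(H_h\le g,\ H_j(g)\le2g\big)\le\PP_h(H_j\le2g)<\varepsilon\le1/8 .
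\]
Since $p_j(g)>1/4$, it follows that $\PP_j(H_h>g)\ge1/8$. If traps exist, let $z_0$ be the first visit to any trap at or after $u$, and let $z_{k+1}$ be the first such visit at or after $z_k+g$. Each interval $[z_k,z_k+g]$ is $h$-free with conditional probability at least $1/8$. So the number of $h$-free intervals among the first $\lceil m/10\rceil$ dominates a binomial variable with parameters $\lceil m/10\rceil$ and $1/8$.

If some trap is frequent, all these intervals lie in $[u,K+g]\subset[u,u+K]$. On $E_1$, at most $2\delta m$ of them are then $h$-free. As $m\ge K^2$, Chebyshev's inequality gives
\begin{align}
\PP(E_1\text{ holds and some trap is frequent}\mid\F_s)\le0.01.\label{eq:trap}
\end{align}

\emph{Step 2: the target is near.} Assume that $E_0$ and $E_1$ hold, that no trap is frequent, and that the round is not misled. Fix a scale $g'\ge g$. The trials of $h$ at this scale cover $[u,K]$. At most two of them overlap $[u,K]$ without being contained in it. Each of these covers a length of at most $2$, because $h$-free subintervals of $[u,K]$ are shorter than $1$.

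A failed trial inside $[u,K]$ ends with an $h$-free interval of some length $\ell>g'$, and its own length is $g'+\ell\le2\ell^2/g'$. By \eqref{eq:pack} and \eqref{eq:E1}, these trials have total length at most $4\delta K$. The successful trials inside $[u,K]$ therefore cover a length of at least
\[
7K/8-4\delta K-4\ge K/2 .
\]
Each has length at most $2g'$, so $h$ satisfies (P1) at scale $g'$. Since (M1) does not occur, $h$ also satisfies (P2).

Thus $h$ passes at every scale from $1/K$ down to $g$. The target has at least the same depth, so it passes at scale $g$. The starting times of its trials are $g$-spaced, and at most $m/8+1$ of them lie in $[0,u)$. By (P1), at least $m/8-1\ge m/10$ of them lie in $[u,K]$, so the target is frequent. Hence it is not a trap. Since (M2) does not occur, it is not a decoy either. So it is near.

\emph{Step 3: a near target lasts.} Condition on $\F_K$, and suppose that $E_0$ holds and that the target $j$ is near. Put $I=[K,u+n]$, $y_0=H_h(K)$ and $y_{k+1}=H_h(y_k+2g)$, and let
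\[
\ell_k=2g+\big((y_{k+1}-y_k-2g)\wedge\tfrac12\big).
\]
Let $\chi_k$ indicate a visit to $j$ in $[y_k,y_k+2g]$. The pairs $(\ell_k,\chi_k)$ are i.i.d., and $\PP(\chi_k=1)\ge\varepsilon$. Lemma~\ref{lem:reg}(b), applied with $2g$, gives $\E\ell_k^2\le9g^2$. Let $D_k=\ell_k+\cdots+\ell_{k'}$, where $k'\ge k$ is the first index with $\chi_{k'}=1$. Wald's identity gives $\E D_k\le3g/\varepsilon$, and $D_{k+1}$ is independent of $\ell_k$.

On $E_2$, every $h$-free subinterval of $I$ has length at most $1/2$. So $[K,y_0]\cap I$ has length at most $1/2$, and $[y_k,y_{k+1}]\cap I$ has length at most $\ell_k$. The latter set is empty for $k>n/(2g)$. On these two kinds of sets, the integrand of \eqref{eq:resid} for $\Gamma_j(I)$ is at most $\frac12+D_0$ and $\ell_k+D_{k+1}$, respectively. Hence, on $E_2$,
\[
\Gamma_j(I)\le\Sigma:=\tfrac12\left(\tfrac12+D_0\right)+\sum_{0\le k\le n/(2g)}\ell_k(\ell_k+D_{k+1}).
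\]
Since $ng\le A/400$,
\[
\E[\Sigma\mid\F_K]\le\frac14+\frac{3g}{2\varepsilon}+\left(\frac n{2g}+1\right)\frac{18g^2}\varepsilon\le\frac A\varepsilon=A\sqrt K .
\]
Markov's inequality gives
\begin{align}
\PP(\Sigma\ge K\mid\F_K)\le A/\sqrt K\le0.01.\label{eq:last}
\end{align}
If $E_2$ holds and $\Sigma<K$, the round continues beyond time $u+n$.

\emph{Step 4: the round is charged.} Discard the failures of $E_0$, $E_1$ and $E_2$, and the events in \eqref{eq:trap} and \eqref{eq:last}. Their total probability is at most $0.05$. On what remains, the round is either misled or continues beyond $u+n$. In the second case, $E_2$ gives $v_k\le u+2k$ for $k\le n/2$. The round then has at least $n/2$ checkpoints at which $X=h$, and their contribution is at least
\[
\frac n2\,f(h)\ge\frac{na}{16}\ge\frac1{25600}\ge\alpha .
\]
So the round is charged.
\end{Proof}

\subsection{Counting the Rounds}
Whether a round starts by time $T$ is known at its start. Summing Lemma~\ref{lem:charged} over the rounds and using Lemma~\ref{lem:misled}, we obtain
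\[
0.95\,\E n_T\le\E\big[\#\{\text{charged rounds among the first }n_T\}\big]+NK^{-K^2/400}.
\]
Every round lasts at least $K\ge3$, so all but the last two of the first $n_T$ rounds end by time $T-3$. The expectation on the right is therefore at most $2+W_T/\alpha$. This proves Proposition~\ref{prop:rounds}.

\begin{thebibliography}{99}
\bibitem{maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides. The age of incorrect information: A new performance metric for status updates. \emph{IEEE/ACM Trans. Netw.}, 28(5):2215--2228, 2020.
\bibitem{cau} I.~Cosandal, N.~Akar, and S.~Ulukus. Multi-threshold AoII-optimum sampling policies for CTMC information sources. arXiv:2407.08592, 2024.
\bibitem{cua1} I.~Cosandal, S.~Ulukus, and N.~Akar. Minimizing functions of age of incorrect information for remote estimation. arXiv:2504.10451, 2025.
\bibitem{cua2} I.~Cosandal, S.~Ulukus, and N.~Akar. Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies. arXiv:2606.32010, 2026.
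\bibitem{kriouile} S.~Kriouile and M.~Assaad. Minimizing the age of incorrect information for unknown Markovian source. arXiv:2210.09681, 2022.
\bibitem{ssl} K.~Saurav, N.~B. Shroff, and Y.~Liang. Monitoring state transitions in Markovian systems with sampling cost. arXiv:2510.22327, 2025.
\bibitem{sv} K.~Saurav and R.~Vaze. Minimizing the sum of age of information and transmission cost under stochastic arrival model. arXiv:2104.10905, 2021.
\bibitem{hsu} Y.-P. Hsu and Y.-H. Tseng. Timely information updating for mobile devices without and with ML advice. arXiv:2512.17381, 2025.
\bibitem{bls} A.~Borodin, N.~Linial, and M.~E. Saks. An optimal on-line algorithm for metrical task system. \emph{J. ACM}, 39(4):745--763, 1992.
\bibitem{kpr} A.~R. Karlin, S.~J. Phillips, and P.~Raghavan. Markov paging. \emph{SIAM J. Comput.}, 30(3):906--922, 2000.
\bibitem{ct} C.~Coester and A.~Tudose. Markov metrical task systems. arXiv:2611.37867, 2026.
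\bibitem{bb} A.~Blum and C.~Burch. On-line learning and the metrical task system problem. \emph{Machine Learning}, 39(1):35--58, 2000.
\bibitem{ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47(2):324--353, 1974.
\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\end{thebibliography}

\end{document}
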